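# Tight Limits on Index Policies for Multiarmed Bandits with Deadlines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to constant factors, the best worst-case performance of index rules for the multiarmed bandit problem with deadlines, when rewards are nonnegative and undiscounted and deadlines are at most $T$. An index rule computes each project's priority from that project alone, and ties are broken arbitrarily. The finite-horizon index policy proposed by Niño-Mora (2008) guarantees a fraction $\Theta(1/T)$ of the optimum. We show that the best deterministic rule guarantees $\Theta(T^{-1/2})$. If a rule is drawn at random and applied to all projects, the best guarantee is $\Theta(1/\log T)$ for nonprocrastinating rules, whose index depends on the state, the attained service and the time to go, and is nondecreasing in the last. It is $\Theta(\log\log T/\log T)$ for rules that may also use the clock and the project's own history. The limits follow from explicit instances and need no complexity assumption. The rules attaining them are built on one change to the classic index: the time charged to a project is capped.

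**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes; F.2.2 [Analysis of Algorithms and Problem Complexity]: Sequencing and scheduling

**General Terms:** Algorithms, Performance, Theory

**Keywords:** stochastic scheduling, deadlines, multiarmed bandits, index policies, randomization, lower bounds

## 1. INTRODUCTION

### 1.1 Motivation and Background

A manager with many time-limited projects would like to score each of them separately and work on the one with the best score. Such a scheme needs no joint model of the portfolio, and adding a project changes no other score. This paper asks how much must be lost by working in this way, however cleverly the scores are designed.

We use the *multiarmed bandit problem with deadlines* (MABPD) of Niño-Mora [11]. Project $m$ is a finite Markov chain with rewards $R_m(i)$ and a deadline $T_m\le T$. In period $n=0,1,\ldots$ it is *live* if $n<T_m$, and its *time to go* is $(T_m-n)^+$. At most one live project is engaged per period. It pays the reward of its state and makes a transition, while the others stay frozen. Throughout, rewards are nonnegative and undiscounted, and there is no continuation charge. We write OPT for the maximum expected total reward.

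The policy proposed in [11] ranks projects by the finite-horizon index of Bradt, Johnson and Karlin [3]. In state $i$ with $t$ periods to go, this is

$$\nu^*(t,i)=\max_{1\le\tau\le t}\frac{\mathbb E_i\big[\sum_{n<\tau}R(X(n))\big]}{\mathbb E_i[\tau]},\tag{1}$$

where $\tau$ ranges over stopping times. The index is nondecreasing in $t$, a property called *nonprocrastinating* in [11]. The policy was found there to be within about 6% of optimal on random two-project instances.

Its worst case is the familiar failure of the greedy knapsack heuristic. Let two projects have deadline $T$. One pays $2$ at its first engagement only, and the other pays $T$ at its $T$th engagement only. Their indices are $2$ and $1$, so the policy earns $2$ although $T$ is available. The question is how far a better index can repair this.

Earlier work leaves the question open. For martingale rewards and a common horizon, Goel, Khanna and Null [8] give an index with a constant guarantee. For general Markovian projects and a common horizon, Gupta et al. [9] and Ma [10] obtain constant guarantees, but by solving a linear program that couples all projects. Yu, Xu and Tong [13] show that no index policy is exactly optimal in a related deadline model. Limits on whole classes of priority rules have been proved for other scheduling problems by Borodin, Nielsen and Rackoff [2] and by Eberle et al. [5]. We know of no published bounds of this kind for the MABPD.

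### 1.2 Goals and Contributions

We consider two classes of rules, defined precisely in Section 2. A *local* rule may use the clock and everything about the project being scored. A *nonprocrastinating* rule has the form advocated in [11], except that it may also use the project's *attained service*, the number of times it has been engaged. A *randomized* rule is drawn once and applied to all projects. The *guarantee* of a rule is the worst-case ratio of its expected reward to OPT.

**THEOREM 1.1.** *For the undiscounted MABPD with nonnegative rewards and deadlines at most $T$, as $T\to\infty$:*

*(a) The best guarantee of a deterministic rule, local or nonprocrastinating, is $\Theta(T^{-1/2})$. For fixed $K$, if the best of $K$ deterministic nonprocrastinating rules may be selected for each instance, the best guarantee is $\Theta(T^{-1/(2K)})$.*

*(b) The best guarantee of a randomized nonprocrastinating rule is $\Theta(1/\log T)$.*

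*(c) The best guarantee of a randomized local rule is $\Theta(\log\log T/\log T)$.*

The instances for (c) have a common deadline, where constant guarantees are available [9, 10]. The loss is therefore caused by scoring projects separately. The rules attaining these orders replace $\mathbb E[\tau]$ in (1) by $\mathbb E[\min(\tau,s)]$ for a suitable cap $s$.

Several ideas are borrowed. Truncated mean sizes come from the stochastic knapsack problem [4], and their use at every time scale from [9]. Choosing a scale at random is the device of [1]. We also use the forwards induction of Gittins [7] and the prevailing charges of Weber [12]. Our hard instances hide a scale from the decision maker, as in online search [6].

### 1.3 Organization of the Paper

Section 2 defines the classes of rules and the projects used in the examples. Section 3 proves the limits. Section 4 gives a work-reward analysis of the capped index. Section 5 presents the matching rules, and Section 6 records what remains open.

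## 2. INDEX RULES AND TRIAL PROJECTS

### 2.1 Classes of Rules

A *local rule* assigns to each live project an index in $[-\infty,\infty]$. The index is a function of $T$, the current period, the project's transition probabilities, rewards and deadline, and its own history of states and engagements. It does not depend on the project's label or on other projects. The policy engages a live project of highest index, and idles if that index is negative.

A local rule is *nonprocrastinating* if, given $T$ and the transition probabilities and rewards, the index depends only on the state, the attained service and the time to go, and is nondecreasing in the time to go.

A *randomized* rule of either class is a probability distribution over deterministic rules of that class, independent of the instance. As in [11], ties are broken arbitrarily, so a guarantee must hold for every way of breaking them.

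### 2.2 Trial Projects

A *trial project* has a success probability $p$, a *length* $\ell$ and a *prize* $\rho$. Its first engagement is a trial that succeeds with probability $p$. After a success it needs $\ell$ more engagements, the last of which pays $\rho$. There are no other rewards. If its deadline is $\ell+\sigma$, we say that it has *slack* $\sigma$. A project is *untouched* until it is first engaged.

**LEMMA 2.1.** *Consider an instance of trial projects whose lengths are all at least half the largest deadline.*

*(a) At most one project pays.*

*(b) If a project of slack $\sigma$ pays, its trial is made in the first $\sigma$ periods, and at most $\sigma$ trials in all precede the payment.*

*(c) Under any policy, $N$ copies of a project contribute at most $Np\rho$ in expectation.*

*(d) If there are $\sigma$ copies of a project with slack $\sigma$ and $p=1/\sigma$, then $\mathrm{OPT}\ge(1-1/e)\rho$.*

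*Proof.* A payment needs $\ell+1$ engagements. This gives (a), and leaves at most $\sigma-1$ earlier periods for anything else, which gives (b). Counting successful trials gives (c). For (d), try the copies in turn and complete the first that succeeds. ∎

## 3. LIMITS ON INDEX RULES

The instances below consist of copies of *types* $0,\ldots,J$ of trial projects. Unless stated otherwise, ties go to the lowest type, and then to the lowest-numbered copy. For a nonprocrastinating rule and types of common length $\ell$, let $f(i,\sigma)$ be the index of an untouched type-$i$ project with $\ell+\sigma$ periods to go. It is nondecreasing in $\sigma$.

### 3.1 A Fixed Number of Rules

A rare large prize is worth searching for if there are many candidates, and is a distraction if there are few. An index cannot tell which is the case.

Fix an integer $b\ge2$ with $4b^{2J}\le T$, and put $\sigma_i=b^{2i}$. Type $i$ has success probability $1/\sigma_i$, prize $b^i$ and length $2b^{2J}$. Instance $A_j$ has $\sigma_j$ copies of each type. Type $j$ has slack $\sigma_j$, and each type $i\ne j$ has slack $\sigma_i+\sigma_j$.

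By Lemma 2.1, $\mathrm{OPT}(A_j)\ge(1-1/e)b^j$, and the types other than $j$ contribute at most

$$b^{j-1}+\sum_{i>j}b^{2j-i}\le3b^{j-1}.\tag{2}$$

**PROPOSITION 3.1.** *Let $b\ge2$ and $4b^{2K}\le T$. For any $K$ deterministic nonprocrastinating rules, there is an instance on which each earns at most $5\,\mathrm{OPT}/b$.*

*Proof.* Take $J=K$. Call the lowest type maximizing $f(i,\sigma_i)$ the rule's favorite. Some type $j$ is the favorite of none of the rules.

Run one of the rules on $A_j$, and let $i$ be its favorite. In each of the first $\sigma_j$ periods there is an untouched copy of type $i$, with index at least $f(i,\sigma_i)$. Untouched copies of type $j$ have index at most $f(j,\sigma_j)$, and they lose if the two indices tie. Hence no type-$j$ trial is made in time, and (2) bounds the reward. ∎

### 3.2 Randomized Nonprocrastinating Rules

Averaging over the instances $A_j$ gives only $O(1/J+1/b)$, because types close to $j$ are almost as valuable as type $j$. To reach $O(1/\log T)$ we must block those types too. We do so by letting both supply and slack grow with the distance from $j$.

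**THEOREM 3.2.** *If $2^{7J+1}\le T$, every randomized nonprocrastinating rule has guarantee at most $95/(J+1)$.*

*Proof.* Type $i$ has success probability $8^{-i}$, prize $2^i$ and length $2^{7J}$. In instance $I_j$, a type $i$ at distance $d=|i-j|$ has

$$8^j2^d\ \text{ copies, each of slack }\ 8^i16^d.$$

All slacks are at most $2^{7J}$, so Lemma 2.1 applies and $\mathrm{OPT}(I_j)\ge(1-1/e)2^j$.

A type at distance $d$ contributes at most $2^{j-d}$. For $i\le j$ this is its prize. For $i>j$, Lemma 2.1(c) gives the bound $8^j2^d\cdot8^{-i}2^i=2^{j-d}$.

Fix a deterministic rule. For $0\le d\le J$, let $h(d)$ be the lowest type maximizing $f(i,8^i16^d)$. It does not depend on $j$. We claim that

$$\text{if }|h(d)-j|>7d,\text{ then no type at distance }d\text{ pays in }I_j.\tag{3}$$

Write $h=h(d)$, $D=|h-j|$ and $N=8^j2^{7d}$. A type $i$ at distance $d$ has slack at most $N$. Type $h$ has $8^j2^D\ge2N$ copies, and its slack satisfies

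$$8^h16^D\ge8^j2^D\ge2N\qquad\text{and}\qquad8^h16^D\ge2\cdot8^h16^d.$$

So in each of the first $N$ periods there is an untouched type-$h$ copy that retains at least half its slack. Its index is at least $f(h,8^h16^d)$. The index of an untouched type-$i$ copy is at most $f(i,8^i16^d)$. If the two indices tie, then $i$ is also a maximizer, so $h<i$. Thus no type-$i$ trial is made in the first $N$ periods, which proves (3).

For each $d$, at most $14d+1$ values of $j$ escape (3), and each $j$ has at most two types at distance $d$. Writing $\mathrm{val}(I_j)$ for the rule's expected reward, we obtain

$$\sum_{j=0}^J2^{-j}\,\mathrm{val}(I_j)\le\sum_{d\ge0}2\,(14d+1)\,2^{-d}=60.$$

The instances do not depend on the rule, so this inequality survives averaging over rules. Some $I_j$ therefore has ratio at most $60/\big((1-1/e)(J+1)\big)\le95/(J+1)$. ∎

### 3.3 Local Rules

A rule that reads the clock can favor different types at different times. It still cannot count identical untouched projects.

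**THEOREM 3.3.** *Let $b\ge2$ be an integer. Even on instances in which every deadline equals $T$:*

*(a) if $2b^2\le T$, every deterministic local rule has guarantee at most $8/b$;*

*(b) if $2b^{2b}\le T$, every randomized local rule has guarantee at most $10/b$.*

*Proof.* Take $J=1$ for (a) and $J=b$ for (b), and put $\sigma_i=b^{2i}$. Type $i$ has success probability $1/\sigma_i$, prize $b^i$, length $T-\sigma_i$ and deadline $T$. Instance $C_j$ has $\sigma_j+1$ copies of each type, so $\mathrm{OPT}(C_j)\ge(1-1/e)b^j$. Let $\pi_j$ be the probability that a type-$j$ project pays when the rule is run on $C_J$. Then $\sum_j\pi_j\le1$.

Run $C_j$ and $C_J$ with the same draw of the rule and the same trial outcomes. Untouched copies of a type have equal indices. The two runs therefore coincide while every type has an untouched copy in $C_j$, and in particular while at most $\sigma_j$ trials have been made. By Lemma 2.1(b), if type $j$ pays in $C_j$, it also pays in $C_J$. Hence

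$$\mathrm{val}(C_j)\le b^j\pi_j+b^{j-1}+2\sum_{i>j}b^{2j-i}\le b^j(\pi_j+5/b).$$

In (b), some $\pi_j$ is at most $1/(b+1)$, and the bound follows.

In (a), type $0$ has a certain trial and slack $1$. It pays exactly when one of its copies is engaged in every period, and for a deterministic rule this event is not random. Thus $\pi_0\in\{0,1\}$, so one of $\pi_0,\pi_1$ is zero. ∎

### 3.4 Independent Coins

One might also let each project randomize its own index. For nonprocrastinating rules this gains at most a factor $O(\log\log T)$.

**PROPOSITION 3.4.** *Let $b\ge4$ and $4b^{2b}\le T$. Suppose that, conditionally on a shared random seed, the projects use independent and identically distributed nonprocrastinating rules. Then the guarantee is at most $12/b$.*

*Proof.* Use the instances $A_1,\ldots,A_b$ with $J=b$, and break ties by independent uniform labels. The *key* of a type-$i$ copy is the pair formed by its own value of $f(i,\sigma_i)$ and its label, ordered lexicographically.

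Condition on the seed. Keys have no atoms, so there is a threshold such that the probabilities $x_i$ that a type-$i$ key exceeds it satisfy $\sum_ix_i=3$. Call a copy *high* if its key exceeds the threshold.

In $A_j$, the number of high copies of types other than $j$ has mean $\mu\ge2\sigma_j$ and variance at most $\mu$. By Chebyshev's inequality, it is below $\sigma_j$ with probability at most $2/\sigma_j\le1/b$. Otherwise, as in Proposition 3.1, only high copies of type $j$ can be tried in the first $\sigma_j$ periods. The expected number of these with a successful trial is $x_j$.

With (2), this gives $\mathrm{val}(A_j)\le b^j(x_j+4/b)$. Averaging over $j$ and the seed yields a ratio at most $7/((1-1/e)b)\le12/b$. ∎

## 4. WORK-REWARD ANALYSIS

We now return to arbitrary projects with nonnegative rewards.

### 4.1 The Capped Index

For integers $s,t\ge1$, define the *capped index*

$$\nu^s(t,i)=\max_{1\le\tau\le t}\frac{\mathbb E_i\big[\sum_{n<\tau}R(X(n))\big]}{\mathbb E_i[\min(\tau,s)]}.\tag{4}$$

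For $s\ge t$ it equals (1). Put $\nu^0(t,i)=\infty$ for $t\ge1$, and $\nu^s(0,i)=0$. For a charge $\nu\ge0$ and $s\ge0$, let

$$V_\nu(t,s,i)=\max_{0\le\tau\le t}\mathbb E_i\Big[\sum_{n<\tau}R(X(n))-\nu\min(\tau,s)\Big].$$

**LEMMA 4.1.** *(a) $\nu^s(t,i)$ is nondecreasing in $t$.*

*(b) If $\nu\ge\nu^s(t,i)$, then $V_\nu(t,s,i)=0$. If $t\ge1$ and $\nu\le\nu^s(t,i)$, then*

$$V_\nu(t,s,i)=R(i)-\nu1_{\{s>0\}}+\sum_jp(i,j)\,V_\nu\big(t-1,(s-1)^+,j\big).$$

*(c) Some maximizer $\tau$ in (4) equals $t$ whenever $\tau\ge s$. Every maximizer satisfies $\nu^s(t-\tau,X(\tau))\le\nu^s(t,i)$ almost surely.*

*Proof.* Increasing $t$ allows more stopping times, which gives (a). In (b), $\tau=0$ is optimal in the first case and some $\tau\ge1$ is optimal in the second.

For (c), extending $\tau$ to $t$ on $\{\tau\ge s\}$ keeps the denominator and does not decrease the numerator. Next, suppose that the index at $\tau$ exceeds $\nu^s(t,i)$ with positive probability. On that event, append a maximizer $\tau'$ for the state reached. Since $\min(\tau+\tau',s)\le\min(\tau,s)+\min(\tau',s)$, the ratio increases, a contradiction. ∎

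The index (4) is the least $\nu\ge0$ with $V_\nu(t,s,i)=0$. It can thus be computed by a linear program of size polynomial in $t$ and the number of states.

### 4.2 Rewards Classified by Slack

Suppose that project $m$ has attained service $k$ in period $n$. Its *delay* is $n-k$, and the *slack* of its next engagement is $T_m-k$. The engagement is feasible exactly when the delay is less than the slack. Over time a project's delay never decreases, and the slacks of its successive engagements decrease. For the paying engagement of a trial project, this slack is the one defined in Section 2.2.

Fix integers $1\le u\le v$. Call a reward *counted* if its engagement has slack in $[u,v]$. Fix an optimal policy, and let $\mathrm{OPT}[u,v]$ be its expected counted reward.

A *configuration* $x$ lists the attained services $k_m$ and the states $i_m$. Consider the following auxiliary problem, which starts at $x$ and has no clock. A controller may make any engagement of slack at least $u$, may stop at any time, and earns only counted rewards. The numbers $\tau_m$ of engagements that it makes must satisfy

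$$\sum_m\min(\tau_m,v)\le2v\tag{5}$$

on every sample path. Let $W(x)$ be the optimal value. This is a finite Markov decision problem, so randomization does not increase it.

**PROPOSITION 4.2.** *(a) At the initial configuration, $W\ge\mathrm{OPT}[u,v]$.*

*(b) Under any policy for the MABPD, the counted reward so far plus the current value of $W$ is a submartingale.*

*(c) If $x'$ differs from $x$ only in one project, which has no engagement of slack at least $u$ left in $x'$, then $W(x')\le W(x)$.*

*(d) If $\nu\ge0$, $0\le s_m\le v$ and $t_m\ge(T_m-k_m-u+1)^+$ for all $m$, then*

$$W(x)\le2v\nu+\sum_mV^m_\nu(t_m,s_m,i_m).$$

Here $V^m$ is the function $V$ of project $m$. The condition on $t_m$ holds if $t_m$ is the time to go at a moment when the project has attained service $k_m$ and delay at most $u-1$.

*Proof.* (a) Consider the engagements of the optimal policy that have delay less than $v$ and slack at least $u$. They include all its counted engagements, and they form an initial segment of each project's engagements. The controller makes these and simulates the rest. The first $v$ of them on each project occur before period $2v$, so (5) holds.

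(b) Suppose that one engagement of project $m$ leads from $x$ to $x'$ and yields counted reward $r$. From $x'$, imitate an optimal controller for $x$, treating its first engagement of $m$ as already made. This respects (5) and forgoes at most $r$. Hence $W(x)\le r+\mathbb EW(x')$.

(c) A controller for $x'$ can be used at $x$.

(d) Represent the projects by independent trajectories, indexed by attained service. Once the other trajectories are fixed, $\tau_m$ is a stopping time for project $m$, and it is at most $t_m$. As rewards are nonnegative, the expected counted reward from $m$ is at most $V^m_\nu(t_m,s_m,i_m)+\nu\,\mathbb E\min(\tau_m,s_m)$. Sum over $m$ and apply (5). ∎

## 5. MATCHING INDEX RULES

### 5.1 A Fixed Cap

Rule $\mathrm{CAP}(s)$ gives a project with attained service $k$ the index $\nu^{(s-k)^+}(t,i)$. Thus only the first $s$ engagements of a project are charged. The rule is nonprocrastinating by Lemma 4.1(a), and $\mathrm{CAP}(T)$ ranks projects by (1). Let $F_s$ be the expected reward of $\mathrm{CAP}(s)$.

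**PROPOSITION 5.1.** *If $u\le s\le v$, then $\mathrm{OPT}[u,v]\le(1+2v/u)F_s$.*

*Proof.* Let $\Lambda_n$ be the highest index in period $n$, or $0$ if no project is live. The prevailing charge $L_n=\min_{n'\le n}\Lambda_{n'}$ is finite. Let $\Phi_n$ be the sum over projects of $V^m_{L_n}(t_m,(s-k_m)^+,i_m)$, evaluated in period $n$. Then $\Phi_0=\Phi_T=0$.

We claim that every live project not engaged in period $n$ has index at most $L_n$. This holds for $n=0$. If it holds for $n$, those projects still have index at most $L_n$ in period $n+1$. There are two cases.

- If $\Lambda_{n+1}\le L_n$, then $L_{n+1}=\Lambda_{n+1}$ bounds all indices, and $\Phi_{n+1}=0$.
- Otherwise the project just engaged is the unique maximizer. It is engaged again, and $L_{n+1}=L_n$.

This proves the claim, so only the engaged project contributes to $\Phi_n$. In both cases, $\Phi_{n+1}$ equals that project's value of $V_{L_n}$ after the engagement.

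Let $r_n$ be the reward in period $n$, and let $c_n$ indicate that a project with attained service below $s$ is engaged. Lemma 4.1(b) gives $\mathbb E\Phi_n=\mathbb E[r_n-L_nc_n+\Phi_{n+1}]$. Hence, for every $N$,

$$\mathbb E\Big[\sum_{n<N}r_n+\Phi_N\Big]=\mathbb E\sum_{n<N}L_nc_n.\tag{6}$$

We have $L_nc_n=L_n$ for $n<s$. Taking $N=T$ therefore gives

$$F_s\ge\mathbb E\sum_{n<u}L_n\ge u\,\mathbb EL_{u-1}.$$

In period $u-1$ all delays are at most $u-1$. Parts (a), (b) and (d) of Proposition 4.2, followed by (6), yield

$$\mathrm{OPT}[u,v]\le\mathbb E\Big[\sum_{n<u-1}r_n+\Phi_{u-1}+2vL_{u-1}\Big]\le F_s+\frac{2v}{u}F_s.\qquad∎$$

Taking $u=1$ and $s=v=T$ shows that index (1) guarantees $1/(2T+1)$. With the example of Section 1.1, its guarantee is $\Theta(1/T)$.

**THEOREM 5.2.** *Let $b\ge2$ be an integer with $b^{2K}\ge T$. Using $\mathrm{CAP}(s)$ with $s$ uniform on $\{b,b^3,\ldots,b^{2K-1}\}$ guarantees $1/(K(4b+2))$.*

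*Proof.* For each such $s$, apply Proposition 5.1 to $[s/b,s]$ and to $[s,sb]$. These intervals cover $[1,T]$, so $\mathrm{OPT}\le(4b+2)\sum_sF_s$. ∎

Taking $b=\lceil T^{1/(2K)}\rceil$ matches Proposition 3.1 and Theorem 3.3(a), and proves Theorem 1.1(a). Taking $b=2$ gives the guarantee $1/(10\lceil\log_4T\rceil)$. With Theorem 3.2, this proves Theorem 1.1(b).

### 5.2 A Cap That Grows with the Clock

To improve on $1/\log T$, we visit all scales in a single pass. At each scale the policy takes a small sample of the best available work, and limits the probability that the sample ties it up for later scales.

Let $B\ge3$ be the least integer with $B^B\ge T$, so $B\sim\log T/\log\log T$. *Window* $w\ge0$ consists of the periods $n$ with $B^w-1\le n<B^{w+1}-1$. Rule WIN, shown in Table 1, proceeds by *runs* and *holds*. An *epoch* is a period that begins with neither in progress.

**Table 1: Rule WIN at an epoch in window $w$.**

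> Put $g:=B^w$ and $s:=Bg$. If no project is live, idle for one period. Otherwise:
>
> 1. Pick a live project $m$ of highest index $\nu^s(t,i)$.
> 2. Take a maximizer $\tau$ as in Lemma 4.1(c), and put $c:=\mathbb E\min(\tau,s)$.
> 3. Put $q:=c/(c+g)$ if $T_m\ge s$, and $q:=0$ otherwise.
> 4. With probability $q$, **hold**: engage $m$ until the window ends.
> 5. Otherwise **run**: engage $m$ for $\tau$ periods.

This is a randomized local rule. The random draw supplies one uniform number per period, which decides step 4. A project can tell from its own history whether it is in a run or a hold. Its index is then $\infty$, and otherwise it is $\nu^s(t,i)$.

Call a run *long* if $\tau\ge s$. A long run continues to the project's deadline, and no run is long when $T_m<s$. By the choice of $q$ and Markov's inequality,

$$(1-q)c\ge qg\qquad\text{and}\qquad(1-q)\,\mathbb P(\tau\ge s)\le q/B.\tag{7}$$

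**THEOREM 5.3.** *Rule WIN guarantees $1/(e(12B+1))$.*

*Proof.* Fix $w\in\{0,\ldots,B-1\}$. Define counted rewards and $W$ by

$$u=3B^w-2,\qquad v=3B^{w+1}-3.$$

Let $E$ be the event that no long run begins before window $w$. On $E$, let $n_0$ be the first epoch at or after period $B^w-1$. A run that begins in an earlier window and is not long lasts fewer than $B^w$ periods, so $n_0\le2B^w-2$. Write $W_n$ for the value of $W$ in period $n$.

*Step 1: enough value survives to window $w$.* Let $\theta=B/(B+1)$. Consider an epoch $n$ in a window $a\le w$, not later than $n_0$ and not preceded by a long run. Let $Y_n$ be the counted reward from period $n$ until $n_0$ or the end of the first long run, whichever comes first, plus $W_{n_0}1_E$. We show by backward induction that

$$\mathbb E[Y_n\mid\text{history up to }n]\ge\theta^{w-a}W_n.\tag{8}$$

For $a=w$ we have $n=n_0$, and (8) is an equality. Idle periods leave $W$ unchanged, so they preserve (8). Otherwise put $\alpha=\theta^{w-a}$.

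After a hold, the next epoch is in window $a+1$. Given a hold, the induction hypothesis and Proposition 4.2(b) bound the expectation in (8) below by $(\alpha/\theta)W_n$.

Given a run, let $r$ be its counted reward and $W'$ the value of $W$ at its end. A long run has delay less than $u$ and reaches the deadline, so it leaves the project no engagement of slack at least $u$. By Proposition 4.2(c), $W'\le W_n$ after a long run. The expectation in (8) is therefore at least

$$\alpha\,\mathbb E\big[r+W'1_{\{\text{not long}\}}\big]\ge\alpha\big(1-\mathbb P(\text{long})\big)W_n.$$

Combining the two cases by (7) gives at least

$$\alpha W_n\big[q(1+1/B)+(1-q)-q/B\big]=\alpha W_n.$$

This proves (8). Since $\theta^{-w}\le e$, Proposition 4.2(a) gives

$$\mathrm{OPT}[u,v]\le e\,\mathbb EY_0.\tag{9}$$

*Step 2: window $w$ collects its share.* Condition on a history up to $n_0$ in $E$, and write $g=B^w$ and $s=Bg$. Follow the policy until the first of these moments:

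(i) an epoch at which a hold is chosen;

(ii) the end of a run, if at least $g$ periods have passed since $n_0$;

(iii) an epoch with no live project.

The epochs at which the policy makes a choice in this stretch are at most $n_0+g-1\le u-1$, so they lie in window $w$. By Lemma 4.1(a) and (c), the highest indices $\nu_1,\nu_2,\ldots$ at these epochs are nonincreasing. Let $\hat\nu$ be the last of them, with $\hat\nu=0$ in case (iii).

At the stopping moment, apply Proposition 4.2(d) with $\nu=\hat\nu$ and $s_m=s$. Take $t_m$ to be the time to go at the last of these epochs. In case (ii), for the project just run, take instead its time to go at the end of the run. Its delay is still at most $u-1$, and its index is at most $\hat\nu$ by Lemma 4.1(c). All the terms $V^m_\nu$ vanish, so at the stopping moment

$$W\le2v\hat\nu\le6Bg\hat\nu.\tag{10}$$

Let $G$ be the expected total reward, counted or not, of the runs in this stretch. A run at the $j$th epoch has conditional expected reward $\nu_jc_j$. The first inequality in (7) gives

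$$G=\mathbb E\sum_j(1-q_j)\nu_jc_j\ge g\,\mathbb E\sum_jq_j\nu_j=g\,\mathbb E[\hat\nu1_{\text{(i)}}].$$

In case (ii) the runs last at least $g$ periods in total, and $s\ge g$. Hence also

$$G=\mathbb E\sum_{\text{runs }j}\nu_j\min(\tau_j,s)\ge g\,\mathbb E[\hat\nu1_{\text{(ii)}}].$$

Thus $g\,\mathbb E\hat\nu\le2G$. By (10) and Proposition 4.2(b), $W_{n_0}$ is at most the expected counted reward of the stretch plus $12BG$.

*Step 3: summation.* Let $S_w$ be the policy's expected reward from engagements with slack in $[u,v]$. Let $G_w$ be its expected reward from runs begun in window $w$. Step 2 and (9) give

$$\mathrm{OPT}[3B^w-2,\;3B^{w+1}-3]\le e\,(S_w+12B\,G_w).$$

For $w=0,\ldots,B-1$ these slack intervals are disjoint and cover $[1,T]$. Each of $\sum_wS_w$ and $\sum_wG_w$ is at most the policy's expected reward, and the theorem follows. ∎

With Theorem 3.3(b), this proves Theorem 1.1(c).

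In any given period, WIN gives an untouched project an index that is nondecreasing in its time to go. The proof of Theorem 3.2 uses only the indices of untouched projects. So WIN escapes that bound because these indices depend on the clock.

## 6. SCOPE AND OPEN QUESTIONS

Theorem 1.1 also holds for discount factors $\beta\ge1-1/T$, since such discounting changes the value of any policy by a factor of at most $e$. We have not treated heavier discounting or negative net rewards. The constants are not optimized, and the worst-case limits do not conflict with the good performance observed in [11] on small random instances.

Two questions remain. First, $\mathrm{CAP}(s)$ uses the attained service. Our limits apply to indices that depend only on the original state and the time to go, but we have not shown that such indices attain them. Second, Theorem 3.3 does not cover local rules in which each project tosses its own coins, and Proposition 3.4 covers independent coins only for nonprocrastinating rules.
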